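# Certifying Large Covariance Matrix Estimates with Nonnegative Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for sparse covariance estimators with nonnegative correlations, such as the oracle rate of Yan, Yang and Zhao (2025), depend on sparsity and signal strength assumptions that a user cannot check. We ask how small a spectral-norm error bound can be if it is computed from $n$ Gaussian observations in large dimension $d$ and must be valid under the sign constraint alone. At any true matrix with eigenvalues of order one, no such bound, for any estimator, has smaller order than $\min\{1,d^{3/8}(\log\log d)^{1/4}/\sqrt n\}$. An exponential-time procedure attains this order when $n\gtrsim d^{3/4}\sqrt{\log\log d}$ and the true matrix has bounded norm, at most $d^{3/4}/\log^6d$ nonzero entries per row, and the usual signal strength. Testing the identity against nonnegative covariance matrices at spectral distance $\epsilon\le1/8$ takes order $d^{3/4}\sqrt{\log\log d}/\epsilon^2$ observations, compared with $d/\epsilon^2$ without signs. The same holds for every prior that fixes the sign of each entry. We also determine the testing rate in every Schatten $p$-norm, $p\ge2$, up to a logarithmic factor.

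## 1 INTRODUCTION

Estimated covariance matrices are inputs to principal component analysis, portfolio selection and many other procedures. The spectral norm is a natural measure of their error, since it controls the variance of every normalized linear combination of the variables. When the dimension $d$ exceeds the sample size $n$, a small error requires structural assumptions.

One such assumption, common in finance and psychometrics, is that all correlations are nonnegative. Yan et al. (2025) combine this constraint with a folded concave penalty. They obtain the oracle Frobenius rate $\sqrt{s/n}$ when the true matrix has $s$ nonzero entries, each at least of order $\sqrt{\log d/n}$.

This result leaves two questions. First, the same rate is available without the sign constraint (Wei and Zhao, 2023), so it does not show what the signs contribute. Second, a sparse estimate may conceal many weak correlations with a large joint effect. A stronger guarantee would be an error bound that is computed from the data and stays valid when only the sign assumption holds. We call such a bound a *certificate*. Without signs, a small spectral-norm certificate requires $n\gtrsim d$, even when the true matrix is the identity.

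In this paper, we determine how far the guarantee can be strengthened in this direction, for Gaussian data and large $d$. Write
$$\rho=d^{3/8}(\log\log d)^{1/4}.$$
Our contributions are the following.

- We prove that every certificate has radius at least of order $\lambda_{\min}(\Sigma^\star)\min\{1,\rho/\sqrt n\}$, at every true matrix $\Sigma^\star$.
- For $n\gtrsim\rho^2$, we attach a certificate to any estimator. It exceeds the actual error by $O(\rho/\sqrt n)$ if $\Sigma^\star$ has bounded norm, at most $d^{3/4}/\log^6d$ nonzero entries per row, and the signal strength above. The last condition can be dropped for polylogarithmic row sparsity.
- We show that testing the identity at spectral separation $\epsilon\le1/8$ has sample complexity of order $\rho^2/\epsilon^2$ under every complete sign prior. For nonnegative correlations and Schatten $p$-norms, $p\ge2$, the exponent $3/8$ becomes $\max\{3/8,\,1/4+1/(2p)\}$.

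The upper bounds use exhaustive search. We make no claim about polynomial-time procedures.

## 2 RELATED WORK

**Sparse and Sign-Constrained Estimation.** Spectral-norm rates for thresholding are given by Bickel and Levina (2008) and Cai and Zhou (2012), and for a known support by Levina and Vershynin (2012). As bounds on the total error, these presuppose sparsity. Under the stronger $\mathrm{MTP}_2$ constraint, Soloff et al. (2020) show that maximum likelihood is consistent in symmetrized Stein loss but not in spectral norm. We use the standard connection between adaptive confidence sets and testing (Nickl and van de Geer, 2013).

**Covariance Testing.** Without structure, the separation rate for testing the identity is $\sqrt{d/n}$. The least favorable prior of Cai and Ma (2013) gives this rate in both Frobenius and spectral norm. Faster spectral rates are known for sparse spikes (Berthet and Rigollet, 2013) and row-sparse alternatives (Cai and Wu, 2020). Our alternatives need not be sparse or of low rank.

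**Testing with Sign Information.** Arias-Castro et al. (2015) study structured sets of positively correlated variables, using among other tools the sum of all sample covariances. For a Gaussian mean, an orthant constraint does not improve the order of the Euclidean separation rate (Wei et al., 2019). To our knowledge, the spectral rate over the whole nonnegative cone has not been determined before.

**Submatrix Detection.** Butucea and Ingster (2013) and Knight and Chhor (2026) study a submatrix of elevated mean in independent Gaussian noise. The latter obtain sharp rates for all shapes, with nested logarithms for elongated ones. Our lower bound plants such a submatrix in a covariance matrix. Our statistic $T_4$ borrows their idea of searching over the short side while thresholding along the long side. The main new step is to show that no nonnegative matrix is harder to detect than one particular rectangle.

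## 3 NOTATION

$X\ge0$ is entrywise, $X\succ0$ means positive definite, and $\odot$ is the entrywise product. We write $\|\cdot\|_2$ for the Euclidean and spectral norms. The Frobenius, Schatten and largest-entry norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_{S_p}$ and $\|\cdot\|_{\max}$. For an index set $\mathcal S$, $X_{\mathcal S}$ agrees with $X$ on $\mathcal S$ and is zero elsewhere. The vector $\mathbf 1_B$ is the indicator of $B$. Let $\|X\|_{(r)}$ be the largest spectral norm of an $r\times r$ submatrix.

We fix a level $\delta\in(0,1/4)$ and **assume throughout that $d\ge d_0(\delta)$**. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\delta$. Put $L=\log d$ and
$$\rho_K=d^{3/8}\{\log(KL)\}^{1/4},\qquad\text{so that }\rho_1=\rho .$$

## 4 PROBLEM FORMULATION

We observe independent draws from $\mathcal N(0,\Sigma^\star)$, where $\Sigma^\star$ belongs to
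$$\mathcal C=\{\Sigma:\Sigma\succ0,\ \Sigma\ge0\}.$$
A *certificate* is a pair of statistics $(\widehat\Sigma,\widehat R)$, with $\widehat R\in[0,\infty]$, such that
$$\mathbb P_\Sigma\big(\|\widehat\Sigma-\Sigma\|_2\le\widehat R\big)\ge1-\delta\qquad\text{for every }\Sigma\in\mathcal C. \tag{1}$$
Our goal is to make $\widehat R$ as small as possible when $\Sigma^\star$ is in fact sparse.

The procedures use three independent sample covariance matrices $S^0,S,S'$, each of the form $n^{-1}\sum_{t=1}^nx_tx_t^\top$. Splitting a single sample in this way affects only constants.

## 5 CERTIFICATION ALGORITHM

### 5.1 A Test for Omitted Correlations

Let $\mathcal M$ be a symmetric set of entries that an estimator has set to zero. Define
$$\Theta=\Sigma^\star_{\mathcal M},\qquad Y=S_{\mathcal M},\qquad Y'=S'_{\mathcal M}.$$
Since $\Theta\ge0$, its entries cannot cancel in a sum. Algorithm 1 uses sums to detect diffuse parts of $\Theta$ and searches to detect concentrated parts.

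> **Algorithm 1** Test for omitted correlations
>
> **Input:** $Y,Y'$, a scale $M>0$, and a tolerance $1\le K\le d^{1/4}$.
>
> 1. Set $\sigma_0=M/\sqrt n$, $r=\lceil\rho_K^2/L\rceil$, $a=\lceil K^2\sqrt d\,L\rceil$ and $m=\lceil d/(K^2L^3)\rceil$.
> 2. Compute $T_1=\mathbf 1^\top Y\mathbf 1$, $T_2=\langle Y\mathbf 1,Y'\mathbf 1\rangle$ and $T_3=\|Y\|_{(r)}$.
> 3. If $K>d^{1/10}$, set $T_4=0$. Otherwise, for each set of $a$ coordinates, take a $1/2$-net of at most $5^a$ points within the nonnegative unit vectors supported on it. Let $\mathcal U$ be the union of these nets, and let $B(u)$ index the $m$ largest coordinates of $Y'u$. Set $T_4=\max_{u\in\mathcal U}\mathbf 1_{B(u)}^\top Yu$.
>
> **Output:** accept if and only if, for a sufficiently large constant $C_0$,
> $$T_1\le C_0\sigma_0Kd,\quad T_2\le C_0\sigma_0^2d^{3/2},\quad T_3\le C_0\sigma_0\rho_K,\quad T_4\le C_0\sigma_0d^{3/4}/\sqrt L .$$

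### 5.2 From the Test to a Certificate

Algorithm 2 applies to any estimator $\widehat\Sigma$, including the multistage estimator of Yan et al. (2025). That estimator may use all of the data.

> **Algorithm 2** Certificate for $\widehat\Sigma$
>
> **Input:** $\widehat\Sigma,S^0,S,S',M,K$.
>
> 1. Let $\widehat{\mathcal S}$ consist of the diagonal and the entries with $S^0_{ij}>\lambda:=8M\sqrt{L/n}$. Set $\widetilde\Sigma=S_{\widehat{\mathcal S}}$.
> 2. Check that each row of $\widehat{\mathcal S}$ has at most $d^{3/4}/L^6$ elements and that $\|\widetilde\Sigma\|_2\le2M$.
> 3. Run Algorithm 1 at level $\delta/4$ with $\mathcal M=\widehat{\mathcal S}^c$.
>
> **Output:** if both checks pass and the test accepts, $\widehat R=\|\widehat\Sigma-\widetilde\Sigma\|_2+C_1M\rho_K/\sqrt n$, for a sufficiently large constant $C_1$. Otherwise, $\widehat R=\infty$.

## 6 ERROR ANALYSIS

### 6.1 Technical Assumptions

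The following assumptions are used to show that $\widehat R$ is small. Its validity requires neither.

**Assumption 1.** *$\|\Sigma^\star\|_2\le M$, and each row of $\Sigma^\star$ has at most $k$ nonzero entries.*

**Assumption 2.** *Every nonzero off-diagonal entry of $\Sigma^\star$ exceeds $16M\sqrt{L/n}$.*

For bounded $M$, Assumption 2 is the signal strength condition of Yan et al. (2025), up to its constant.

### 6.2 Theoretical Results

We begin with the lower bound, which holds at each true matrix separately.

**Theorem 1.** *Let $\Sigma^\star\in\mathcal C$, $\mu=\lambda_{\min}(\Sigma^\star)$ and $0<\epsilon\le\min\{1/2,c\rho/\sqrt n\}$. There is a prior on $\{\Sigma\in\mathcal C:\|\Sigma-\Sigma^\star\|_2=\mu\epsilon\}$ under which the law of $n$ observations is within total variation $\delta$ of their law under $\Sigma^\star$. Consequently, every certificate based on $n$ observations satisfies*
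$$\mathbb P_{\Sigma^\star}(\widehat R\ge\mu\epsilon/2)\ge1-3\delta .$$

The prior adds equal, weak covariances between about $\sqrt d$ variables and about $d^{3/4}/\sqrt{\log\log d}$ others. The next two theorems show that this is the worst case.

**Theorem 2.** *Let $\Sigma^\star\in\mathcal C$, let $\mathcal M$ be fixed, and let $1\le K\le d^{1/4}$ and $n\ge10\rho_K^2$.*

1. *If $\|\Sigma^\star\|_2\le M$ and every row sum of $\Theta$ is at most $KM/\sqrt n$, then Algorithm 1 accepts with probability at least $1-\delta$.*
2. *In all cases, with probability at least $1-\delta$, acceptance implies*
$$\|\Theta\|_2\le C\max\{M,\|\Sigma^\star\|_2\}\,\rho_K/\sqrt n .$$

**Theorem 3.** *If $1\le K\le d^{1/4}$ and $n\ge C\rho_K^2$, then Algorithm 2 satisfies (1). Moreover,*
$$\widehat R\le\|\widehat\Sigma-\Sigma^\star\|_2+CM\rho_K/\sqrt n$$
*with probability at least $1-\delta$ in either of the following cases.*

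1. *Assumptions 1 and 2 hold, $k\le d^{3/4}/L^6$, and $K=1$.*
2. *Assumption 1 holds, $k\le d^{1/4}/(16\sqrt L)$, and $K=16k\sqrt L$.*

*For $\widehat\Sigma=\widetilde\Sigma$, the term $\|\widehat\Sigma-\Sigma^\star\|_2$ may be omitted.*

Suppose that $M/\lambda_{\min}(\Sigma^\star)$ is bounded. Then Theorems 1 and 3 match up to constants in the first case, and in the second case when $k$ is at most a fixed power of $\log d$. In the rest of the second case, they differ by a factor of order at most $L^{1/4}$.

**Corollary 4.** *Let $0<\epsilon\le1/8$. Consider testing $\Sigma^\star=I$ against all $\Sigma^\star\in\mathcal C$ with $\|\Sigma^\star-I\|_2\ge\epsilon$, with both error probabilities at most $\delta$. The necessary and sufficient sample size is*
$$n\asymp\frac{d^{3/4}\sqrt{\log\log d}}{\epsilon^2}.$$

## 7 EXTENSIONS

### 7.1 General Sign Priors

Yan et al. (2025) also propose constraints $Z\odot\Sigma\ge0$ for a given sign matrix $Z$. When every sign is specified, the pattern has no effect on the testing rate.

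**Theorem 5.** *Let $Z\in\{-1,1\}^{d\times d}$ be symmetric with unit diagonal. Corollary 4 holds with $\mathcal C$ replaced by $\{\Sigma\succ0:Z\odot\Sigma\ge0\}$, with constants independent of $Z$.*

### 7.2 Schatten Norms

Schatten norms connect the spectral norm to the Frobenius loss of Yan et al. (2025). Let $\epsilon_p$ be the infimum of the $\epsilon$ for which $n$ observations suffice to test $I$ against $\{\Sigma\in\mathcal C:\|\Sigma-I\|_{S_p}\ge\epsilon\}$, with both error probabilities at most $\delta$.

**Theorem 6.** *If $n\ge C\rho^2$ and $2\le p\le\infty$, then*
$$\frac{d^{\beta}}{\sqrt n}\lesssim\epsilon_p\lesssim\frac{d^{\beta}L^{3/4}}{\sqrt n},\qquad \beta=\max\Big\{\frac38,\ \frac14+\frac1{2p}\Big\}.$$

Thus the signs do not improve on $\sqrt{d/n}$ in Frobenius norm, but give a polynomial gain for every $p>2$. The exponent stops improving at $p=4$.

## 8 CONCLUSION

For sparse, well-conditioned Gaussian models satisfying the signal strength condition, we have found the order of the smallest spectral error that can be certified from nonnegativity alone. The sign constraint lowers the required sample size from order $d$ to order $d^{3/4}\sqrt{\log\log d}$, and no estimator lowers it further. We leave open the best polynomial-time certificate and the sharp rate for large $k$ without Assumption 2.

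## References

D. Achlioptas, Z. Karnin, and E. Liberty. Near-optimal entrywise sampling for data matrices. *NeurIPS*, 2013.

E. Arias-Castro, S. Bubeck, and G. Lugosi. Detecting positive correlations in a multivariate sample. *Bernoulli*, 21, 2015.

Q. Berthet and P. Rigollet. Optimal detection of sparse principal components in high dimension. *Ann. Statist.*, 41, 2013.

P. Bickel and E. Levina. Covariance regularization by thresholding. *Ann. Statist.*, 36, 2008.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

V. Braverman, R. Krauthgamer, A. Krishnan, and S. Sapir. Near-optimal entrywise sampling of numerically sparse matrices. *COLT*, 2021.

C. Butucea and Y. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 19, 2013.

T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19, 2013.

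T. Cai and Y. Wu. Statistical and computational limits for sparse matrix detection. *Ann. Statist.*, 48, 2020.

T. Cai and H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.*, 40, 2012.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11, 1983.

P. Knight and J. Chhor. Minimax optimal submatrix detection: Sharp non-asymptotic rates. arXiv:2605.09569, 2026.

E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probab. Theory Related Fields*, 153, 2012.

R. Nickl and S. van de Geer. Confidence sets in sparse regression. *Ann. Statist.*, 41, 2013.

J. Soloff, A. Guntuboyina, and M. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

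J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Q. Wei and Z. Zhao. Large covariance matrix estimation with oracle statistical rate via majorization-minimization. *IEEE Trans. Signal Process.*, 71, 2023.

Y. Wei, M. Wainwright, and A. Guntuboyina. The geometry of hypothesis testing over convex cones. *Ann. Statist.*, 47, 2019.

Y. Yan, Q. Yang, and Z. Zhao. Large covariance matrix estimation with nonnegative correlations. *AISTATS*, 2025.

# Supplementary Materials

Section A proves the lower bound and Section B analyzes the test. Section C derives the certificate, and Section D proves the extensions.

## A PROOF OF THEOREM 1

First take $\Sigma^\star=I$, and let $q=\lfloor d/2\rfloor$. For a $q\times q$ matrix $F$ with $\|F\|_2\le1/2$, put
$$\Delta(F)=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix},$$
padded with zeros if $d$ is odd. By a Gaussian integral, the likelihood ratios of $\mathcal N(0,I+\Delta)$ and $\mathcal N(0,I+\Delta')$ with respect to $\mathcal N(0,I)$ have inner product $\det(I-\Delta\Delta')^{-1/2}$. For a prior on $F$, the chi-square divergence of the mixture from the null therefore satisfies
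$$1+\chi^2=\mathbb E\det(I-FF'^\top)^{-n}, \tag{2}$$
where $F'$ is an independent copy of $F$.

Let $h=\log L$, $a=\lfloor\sqrt q\rfloor$ and $b=\lfloor\sqrt{\eta aq/h}\rfloor$, for a small constant $\eta>0$. Draw independent uniform subsets $A,B\subset\{1,\dots,q\}$ of sizes $a,b$, and set
$$F=\epsilon\,\mathbf 1_A\mathbf 1_B^\top/\sqrt{ab}.$$
Then $I+\Delta(F)\in\mathcal C$ and $\|\Delta(F)\|_2=\epsilon$. Since $bh\asymp\sqrt\eta\,\rho^2$, we can choose $c$, given $\eta$, so that $2n\epsilon^2\le bh$.

Write $X=|A\cap A'|$ and $V=|B\cap B'|$. The integrand in (2) is
$$\Big(1-\frac{\epsilon^2XV}{ab}\Big)^{-n}\le\exp(hXV/a).$$
Comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives $\mathbb Ee^{tV}\le\exp\{(b^2/q)(e^t-1)\}$. Using $e^t-1\le te^t$, we obtain
$$1+\chi^2\le\mathbb E\exp(\eta XL^{X/a}).$$

For $1\le x\le a$,
$$L^{x/a}\le1+\frac{Lx}{a}\le1+L\,\frac{1+\log x}{1+\log a}\le4+3\log x.$$
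The first step is convexity, and the second holds because $x/(1+\log x)$ is increasing. Also,
$$\mathbb P(X=x)\le\binom ax\Big(\frac aq\Big)^x\le\frac1{x!}. \tag{3}$$
It follows that
$$\chi^2\le\sum_{x\ge1}\frac{e^{\eta x(4+3\log x)}-1}{x!}.$$
This series converges at $\eta=1/6$ and tends to zero as $\eta\downarrow0$, by dominated convergence. Choose $\eta$ so that $\chi^2\le\delta^2$. The total variation is then at most $\delta/2$.

For general $\Sigma^\star$, multiply each observation by $\sqrt\mu$ and add independent $\mathcal N(0,\Sigma^\star-\mu I)$ noise. The covariance matrices become $\Sigma^\star$ and $\Sigma^\star+\mu\Delta(F)\in\mathcal C$. Total variation does not increase.

Finally, let $E=\{\|\widehat\Sigma-\Sigma^\star\|_2\le\widehat R<\mu\epsilon/2\}$. On $E$, the certificate covers no matrix in the support of the prior. Hence $E$ has probability at most $\delta$ under the mixture, and at most $2\delta$ under $\Sigma^\star$. Applying (1) at $\Sigma^\star$ gives $\mathbb P_{\Sigma^\star}(\widehat R<\mu\epsilon/2)\le3\delta$. ∎

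## B PROOF OF THEOREM 2

### B.1 Concentration

**Lemma B.1.** *For a fixed matrix $T$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$|\langle T,Y-\Theta\rangle|\le2\|\Sigma^\star\|_2\big(\|T\|_{\rm F}\sqrt{x/n}+\|T_{\mathcal M}\|_2\,x/n\big).$$
*If $\sigma\ge\|\Sigma^\star\|_2/\sqrt n$ and $x\le n$, this bound is at most $4\sigma\|T\|_{\rm F}\sqrt x$. Moreover, $\mathbb E\langle T,Y-\Theta\rangle^2\le2\sigma^2\|T\|_{\rm F}^2$.*

*Proof.* Let $w_i$ be the eigenvalues of $\frac12\Sigma^{\star1/2}(T_{\mathcal M}+T_{\mathcal M}^\top)\Sigma^{\star1/2}$. They satisfy $\|w\|_2\le\|\Sigma^\star\|_2\|T\|_{\rm F}$ and $\|w\|_\infty\le\|\Sigma^\star\|_2\|T_{\mathcal M}\|_2$.

The variable in question has the law of $n^{-1}\sum_{t,i}w_i(\zeta_{ti}^2-1)$, with independent standard normal $\zeta_{ti}$. Its variance is $2\|w\|_2^2/n$. By the Gaussian chaos inequality (Boucheron et al., 2013, Example 2.12), its absolute value exceeds $2\|w\|_2\sqrt{x/n}+2\|w\|_\infty x/n$ with probability at most $2e^{-x}$. ∎

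### B.2 Norms of Nonnegative Matrices

**Lemma B.2.** *Let $\Theta\ge0$ be symmetric and $g=\Theta\mathbf 1$. Then*
$$\|\Theta\|_2\le\|\Theta\|_{(r)}+2\|g\|_2/\sqrt r. \tag{4}$$
*If $a\le r$, then also*
$$\|\Theta\|_2\le4\max_{u\in\mathcal U}\|\Theta u\|_2+\|\Theta\|_{(r)}+2\,\mathbf 1^\top g/\sqrt{ar}. \tag{5}$$

*Proof.* By Perron–Frobenius, $\|\Theta\|_2=v^\top\Theta v$ for a unit vector $v\ge0$. Obtain $v_3$ from $v$ by setting its $r$ largest entries to zero, so that $\|v_3\|_\infty\le r^{-1/2}$. Then
$$v^\top\Theta v\le(v-v_3)^\top\Theta(v-v_3)+2v_3^\top\Theta v\le\|\Theta\|_{(r)}+2g^\top v/\sqrt r,$$
which proves (4).

Next write $v=v_1+v_2+v_3$, where $v_1$ holds the $a$ largest entries. We have
$$v^\top\Theta v\le2v_1^\top\Theta v+v_2^\top\Theta v_2+2v_3^\top\Theta(v_2+v_3).$$
Since $\|v_2+v_3\|_\infty\le a^{-1/2}$, the last two terms are bounded by the last two terms of (5).

The first term is at most $2H$, where $H$ is the maximum of $\|\Theta u\|_2$ over $a$-sparse unit vectors. This maximum is attained at a nonnegative vector. Approximating that vector by a net point on the same $a$ coordinates gives $H\le\max_{\mathcal U}\|\Theta u\|_2+H/2$. ∎

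### B.3 Completion of the Proof

Put $\sigma=\max\{M,\|\Sigma^\star\|_2\}/\sqrt n$, $h=\log(KL)$ and $g=\Theta\mathbf 1$. Note that $\rho_K^2\le rL\le2\rho_K^2$. When $K\le d^{1/10}$, we also have
$$a\le r,\qquad maL\le4d^{3/2}/L,\qquad m\ge d^{4/5}/L^3.$$

**Step 1: deviations.** With probability at least $1-\delta/2$,
$$\begin{aligned}
|T_1-\mathbf 1^\top g|&\le C\sigma d,\\
\big|T_2-\|g\|_2^2\big|&\le\tfrac12\|g\|_2^2+C\sigma^2d^{3/2},\\
\|Y-\Theta\|_{(r)}&\le C\sigma\rho_K,\\
\max_{u\in\mathcal U}|\mathbf 1_{B(u)}^\top(Y-\Theta)u|&\le C\sigma d^{3/4}/\sqrt L\qquad(\text{if }K\le d^{1/10}).
\end{aligned} \tag{6}$$

The first line follows from Lemma B.1 and Chebyshev's inequality.

For the second, $(Y-\Theta)\mathbf 1$ and $(Y'-\Theta)\mathbf 1$ are independent and centered. By Lemma B.1, their covariance matrices have norm at most $2\sigma^2d$. Thus $T_2$ has mean $\|g\|_2^2$ and variance at most $4\sigma^2d\|g\|_2^2+4\sigma^4d^3$. Apply Chebyshev's inequality and $2xy\le x^2+y^2$.

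For the third, take $1/4$-nets on all supports of size $r$. The norm is at most twice a maximum of at most $(9d)^{2r}\le d^{4r}$ bilinear forms. Apply Lemma B.1 with $x=5rL\le n$ and a union bound.

For the fourth, condition on $Y'$. There are at most $d^{2a}$ matrices $\mathbf 1_{B(u)}u^\top$, each of Frobenius norm $\sqrt m$. Apply Lemma B.1 with $x=3aL$.

**Step 2: the first assertion.** Here $\sigma=\sigma_0$, and the row sum condition gives
$$\mathbf 1^\top g\le\sigma Kd,\qquad\|g\|_2^2\le\sigma^2d^{3/2},\qquad\|\Theta\|_2\le\sigma K\le\sigma\rho_K.$$
For $K\le d^{1/10}$, it also gives $\mathbf 1_{B(u)}^\top\Theta u\le\sigma K\sqrt m\le\sigma\sqrt{2d}$. On (6), the test therefore accepts if $C_0$ is large enough.

**Step 3: consequences of acceptance.** Suppose that (6) holds and the test accepts. Since $\sigma_0\le\sigma$,
$$\mathbf 1^\top g\lesssim\sigma Kd,\qquad\|g\|_2\lesssim\sigma d^{3/4},\qquad\|\Theta\|_{(r)}\lesssim\sigma\rho_K. \tag{7}$$
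If $K>d^{1/10}$, then $h\ge L/10$ and $\|g\|_2/\sqrt r\lesssim\sigma\rho_K\sqrt{L/h}\lesssim\sigma\rho_K$. In this case (4) finishes the proof.

Otherwise, $\mathbf 1^\top g/\sqrt{ar}\lesssim\sigma d^{3/4}/\rho_K\le\sigma\rho_K$. By (5), it remains to bound $\|z\|_2$, where $z=\Theta u$ and $u$ maximizes $\|\Theta u\|_2$ over $\mathcal U$. This $u$ is deterministic. Nonnegativity and (7) give
$$\|z\|_1=g^\top u\lesssim\sigma d^{3/4}. \tag{8}$$

**Step 4: the bound on $\|z\|_2$.** Let $t=8\sigma\sqrt h$ and $D=\{j:|(Y'u)_j-z_j|>t\}$. Lemma B.1 with $x=4h$ gives $\mathbb P(j\in D)\le2(KL)^{-4}$. By Markov's inequality, with probability $1-O(1/L)\ge1-\delta/2$,
$$|D|<m/2\qquad\text{and}\qquad\|z_D\|_2\le\|z\|_2/2 .$$
Intersect this event with that of Step 3.

By (8), at most $Cd^{3/4}<m/2$ coordinates of $z$ exceed $t$. Hence fewer than $m$ coordinates of $Y'u$ exceed $2t$, and $B=B(u)$ contains all of them. It follows that $z_j\le3t$ for $j\notin B\cup D$. Therefore
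$$\tfrac12\|z\|_2\le\sqrt{3t\|z\|_1}+\|z_B\|_2 .$$
By (8), the first term on the right is at most $C\sigma d^{3/8}h^{1/4}=C\sigma\rho_K$.

Since $u$ is $r$-sparse, the $r$ largest entries of $z_B$ have Euclidean norm at most $\|\Theta\|_{(r)}$. Each remaining entry is at most $\|z_B\|_1/r$. Thus
$$\|z_B\|_2\le\|\Theta\|_{(r)}+\|z_B\|_1/\sqrt r .$$
The last line of (6) and the threshold for $T_4$ give $\|z_B\|_1=\mathbf 1_B^\top\Theta u\lesssim\sigma d^{3/4}/\sqrt L$. Hence $\|z_B\|_2\lesssim\sigma\rho_K$, which completes the proof. ∎

## C PROOFS OF THEOREM 3 AND COROLLARY 4

### C.1 Proof of Theorem 3

For a fixed symmetric set $\mathcal S$ with at most $k_0$ elements per row, Theorem 2.1 of Levina and Vershynin (2012) gives
$$\mathbb E\|(S-\Sigma^\star)_{\mathcal S}\|_2\le C\log^3(2d)\big(\sqrt{k_0/n}+k_0/n\big)\|\Sigma^\star\|_2 .$$
Condition on $S^0$, and suppose that $\widehat{\mathcal S}$ passes the row check. Take $k_0=d^{3/4}/L^6\le n$. By Markov's inequality, with probability at least $1-\delta/4$,
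$$\|(S-\Sigma^\star)_{\widehat{\mathcal S}}\|_2\lesssim\|\Sigma^\star\|_2\,d^{3/8}/\sqrt n. \tag{9}$$

**Validity.** Put $M'=\max\{M,\|\Sigma^\star\|_2\}$, and note that $\widetilde\Sigma-\Sigma^\star=(S-\Sigma^\star)_{\widehat{\mathcal S}}-\Theta$. By (9) and Theorem 2, with probability at least $1-\delta$, a finite output implies
$$\|\widetilde\Sigma-\Sigma^\star\|_2\le C_2M'\rho_K/\sqrt n\le M'/2.$$
The last step uses the assumption on $n$. Since $\|\widetilde\Sigma\|_2\le2M$, this forces $M'\le4M$. The triangle inequality gives (1) with $C_1=4C_2$.

**Size of the radius.** Under Assumption 1, Lemma B.1 gives $\|S^0-\Sigma^\star\|_{\max}\le\lambda$ with probability at least $1-2d^{-2}$. On this event, $\widehat{\mathcal S}$ lies in the true support, so the row check passes. Every omitted entry is at most $2\lambda$.

In the first case this means $\Theta=0$. In the second, the row sums of $\Theta$ are at most $2k\lambda=KM/\sqrt n$. By Theorem 2, the test accepts with probability at least $1-\delta/4$.

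On (9), we have $\|\widetilde\Sigma-\Sigma^\star\|_2\le CM\rho_K/\sqrt n\le M$, so the norm check also passes. The bound on $\widehat R$ follows from its definition and the triangle inequality. ∎

### C.2 Proof of Corollary 4

A test with both error probabilities at most $\delta$ requires total variation at least $1-2\delta>\delta$. Necessity thus follows from Theorem 1.

For sufficiency, run Algorithm 1 at level $\delta/2$, with $M=K=1$ and $\mathcal M$ the off-diagonal entries. Reject also if $\|S-I\|_{\max}>8\sqrt{L/n}$. By Theorem 2 and Lemma B.1, the null is accepted with probability at least $1-\delta/2-2d^{-2}$. For any $\Sigma^\star\in\mathcal C$, with at least the same probability, acceptance implies
$$\|\Sigma^\star-I\|_2\le C(1+\|\Sigma^\star-I\|_2)\,\rho/\sqrt n .$$
For $n\ge C'\rho^2/\epsilon^2$, this forces $\|\Sigma^\star-I\|_2<\epsilon$. ∎

## D PROOFS OF THE EXTENSIONS

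### D.1 Proof of Theorem 5

For sufficiency, multiply $\Theta,Y,Y'$ entrywise by $Z$. The Frobenius-norm bounds of Lemma B.1 are unchanged, and these are the only ones used in Section B.3. The new $\Theta$ is nonnegative, and its norm is at least $\|\Sigma^\star_{\mathcal M}\|_2$. The argument of Section C.2 therefore applies.

For necessity, some sign $\omega$ occupies at least half of the $q\times q$ block used in Section A. Delete the entries of $F$ at which $Z\ne\omega$, and multiply the rest by $\omega$. The resulting covariance matrices satisfy the sign prior. In the expansion
$$-\log\det(I-FF'^\top)=\sum_{j\ge1}\operatorname{tr}\{(FF'^\top)^j\}/j,$$
the factors $\omega$ cancel, and deleting nonnegative entries can only decrease each term. The bound on $\chi^2$ is therefore preserved.

The retained fraction $\phi$ of $A\times B$ has mean at least $1/2$ and variance at most $1/a+1/b$. Hence $\|F\|_2\ge\epsilon\phi\ge\epsilon/4$ with probability $1-o(1)$. Conditioning the prior on this event changes total variation by $o(1)$. Replace $\epsilon$ by $4\epsilon\le1/2$. ∎

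### D.2 Lower Bound in Theorem 6

For $p\ge4$, use Theorem 1 and $\|\cdot\|_{S_p}\ge\|\cdot\|_2$.

For $p<4$, draw $A$ as in Section A. Assign to each $j\le q$ an independent uniform element $f(j)\in A$. Set $F_{ij}=\theta$ if $f(j)=i$ and $F_{ij}=0$ otherwise, where $\theta^2=\eta/n$ and $\eta\le1$ is a small constant.

Let $G$ be the event that every fiber $f^{-1}(i)$, $i\in A$, has size in $[a/2,8a]$. Binomial tail bounds give $\mathbb P(G)=1-o(1)$. Take the law of $F$ given $G$ as the prior. On $G$, we have $\|F\|_2^2\le8a\theta^2\le1/4$. The rows of $F$ have disjoint supports, so
$$\|F\|_{S_p}\ge\theta\sqrt{a/2}\;a^{1/p}\gtrsim d^{1/4+1/(2p)}/\sqrt n .$$

The determinant in (2) equals $\det(I-\theta^2W)$, where
$$W_{ii'}=|\{j:f(j)=i,\ f'(j)=i'\}|,\qquad i,i'\in A\cap A'.$$
On $G\cap G'$, we have $\|\theta^2W\|_2\le1/4$. Expanding the logarithm gives
$$-n\log\det(I-\theta^2W)\le\eta\operatorname{tr}W+\eta\theta^2\|W\|_{\rm F}^2=\eta\sum_iW_{ii}+\eta\sum_{i,i'}\min\{\theta^2W_{ii'}^2,W_{ii'}\}.$$

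We now bound the exponential moment of the last expression without conditioning on $G\cap G'$. Given $A,A'$, the counts $W_{ii'}$ are coordinates of a multinomial vector, each with mean at most $4$. They are negatively associated (Joag-Dev and Proschan, 1983). Hence the expectation of a product of nonnegative increasing functions of distinct counts is at most the product of their expectations.

A diagonal count contributes at most $\mathbb Ee^{2\eta W_{ii}}\le1+C\eta$. An off-diagonal count contributes at most $1+\eta\theta^2\mathbb E[W_{ii'}^2e^{W_{ii'}}]\le1+C\eta\theta^2$. Since $\theta^2X\le1$,
$$1+\chi^2\le\mathbb P(G)^{-2}\,\mathbb Ee^{2C\eta X}.$$
By (3), this is at most $1+\delta^2$ for small $\eta$ and large $d$. ∎

### D.3 Upper Bound in Theorem 6

The next lemma uses entrywise sampling weighted by row sums, as in Achlioptas et al. (2013) and Braverman et al. (2021).

**Lemma D.1.** *Let $\Theta\ge0$ be symmetric with zero diagonal, and let $g=\Theta\mathbf 1$ and $t>0$. There is a symmetric $W\ge0$ with $\|W-\Theta\|_2\le3t$ that has at most $32L\|g\|_2^2/t^2$ nonzero entries, all integer multiples of $t/d$.*

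*Proof.* Delete the entries with $\max(g_i,g_j)\le t$. They form a matrix whose row sums, and hence norm, are at most $t$. Keep each remaining nonzero pair independently with probability
$$\pi_{ij}=\min\{1,\ 8L\,\Theta_{ij}\max(g_i,g_j)/t^2\},$$
and give it the value $\Theta_{ij}/\pi_{ij}$.

The centered summands have norm at most $R=t/(8L)$. The sum of their expected squares is diagonal, with entries at most $v=t^2/(8L)$. By the matrix Bernstein inequality (Tropp, 2012), the sampling error exceeds $t$ with probability at most
$$2d\exp\{-t^2/(2v+2Rt/3)\}=2d^{-2}.$$
The expected number of retained entries is at most $16L\|g\|_2^2/t^2$. By Markov's inequality, some outcome has error at most $t$ and at most twice that number of entries. Rounding down to multiples of $t/d$ adds at most $t$ to the error. ∎

Consider all symmetric matrices with exactly $N\ge1$ nonzero entries, each in $\{1,\dots,d^3\}$. For each, fix an eigendecomposition $\sum_i\ell_iw_iw_i^\top$ in decreasing order of $|\ell_i|$. Let $\mathcal T_{j,N}$ collect the matrices $\sum_{i\le j}\operatorname{sign}(\ell_i)w_iw_i^\top$. Then $|\mathcal T_{j,N}|\le d^{5N}$.

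Add to the test of Section C.2 the requirement
$$\langle T,Y\rangle\le\psi_{j,N}:=2\sqrt{7jNL/n}+28NL/n\qquad\text{for all }j,N\text{ and }T\in\mathcal T_{j,N}.$$
Here $\|T\|_{\rm F}\le\sqrt j$ and $\|T_{\mathcal M}\|_2\le2$. Lemma B.1 with $x=7NL$ shows that $|\langle T,Y-\Theta\rangle|\le\|\Sigma^\star\|_2\psi_{j,N}$ holds simultaneously with probability $1-O(1/d)$. The null is therefore still accepted with probability at least $1-\delta$.

By Section C.2 and (7), with probability at least $1-\delta$, acceptance implies
$$\|\Sigma^\star\|_2\le2,\quad\|\Sigma^\star-I\|_{\max}\lesssim\sqrt{L/n},\quad\mathbf 1^\top g\lesssim d/\sqrt n,\quad\|g\|_2^2\lesssim d^{3/2}/n,$$
together with $\langle T,\Theta\rangle\le3\psi_{j,N}$ for all $T\in\mathcal T_{j,N}$.

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of $\Theta$, and put $Q=L^2d^{3/2}/n^2$. We claim that $j\gamma_j^4\lesssim Q$ for every $j$.

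Suppose first that $\gamma_j\ge\gamma_1/d>0$, and apply Lemma D.1 with $t=\gamma_j/12$. The matrix $dW/t$ is nonzero, with integer entries at most $d^3$. Its number $N$ of nonzero entries satisfies $NL/n\lesssim Q/\gamma_j^2$. For the corresponding $T\in\mathcal T_{j,N}$, Weyl's inequality gives
$$\langle T,\Theta\rangle\ge j(\gamma_j-3t)-3tj=j\gamma_j/2 .$$
Therefore
$$j\gamma_j\lesssim\sqrt{jQ}/\gamma_j+Q/\gamma_j^2 .$$
Since $\gamma_j\le2$, the claim follows whichever term is larger. For $\gamma_j<\gamma_1/d$, it follows from the case $j=1$.

Summing over $j$ gives
$$\|\Theta\|_{S_4}\lesssim d^{3/8}L^{3/4}/\sqrt n .$$
Nonnegativity also gives $\|\Theta\|_{\rm F}^2\le\|\Theta\|_{\max}\,\mathbf 1^\top g\lesssim d\sqrt L/n$. Interpolation for $2\le p\le4$, and monotonicity for $p\ge4$, yield $\|\Theta\|_{S_p}\lesssim d^\beta L^{3/4}/\sqrt n$. The diagonal of $\Sigma^\star-I$ contributes at most $Cd^{1/p}\sqrt{L/n}$, and $1/p\le\beta$. Thus acceptance implies $\|\Sigma^\star-I\|_{S_p}\lesssim d^\beta L^{3/4}/\sqrt n$. ∎
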